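\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\sweep}{Sweep}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vone}{\vec{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Elementary Acceleration for Covering and Packing Problems\\ via Load Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Rao and Mahoney~\cite{WRM} proved that a covering linear program with $N$ non-zero coefficients can be approximated within a factor $1+O(\epsilon)$ in expected time $\tilde O(N/\epsilon)$.
They enlarge the program to reduce its diameter, and then run accelerated stochastic coordinate descent with truncated gradients from a warm start.
Diakonikolas and Kornowski~\cite{DK} recently gave a deterministic and parallel algorithm, which needs a specially constructed regularizer and an inner solver for its proximal steps.
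We give a short proof of the theorem that uses none of these ingredients.
Our algorithm alternates an explicit multiplicative update with a greedy pass over the columns, and its analysis rests on the inequality $te^{1-t}\le 1$.
It is deterministic, runs in time $O(N\log(2N)/\epsilon)$, and solves the covering problem and its dual packing problem in the same run.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}_{\ge0}$ have $N$ non-zero entries. The fractional covering problem in standard form is the linear program (LP)
\begin{equation}\label{eq:cov}
\opt=\min_{x\ge0}\{\vone^\top x: Ax\ge\vone\},
\end{equation}
and its dual is the fractional packing problem
\begin{equation}\label{eq:pack}
\max_{y\ge0}\{\vone^\top y: A^\top y\le\vone\}.
\end{equation}
General costs and demands reduce to this form by scaling rows and columns.
A zero row makes~\eqref{eq:cov} infeasible and a zero column can be deleted, so we assume that $A$ has neither. In particular, $m,n\le N$.
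A feasible $x$ of cost at most $(1+\epsilon)\opt$ is called a \emph{$(1+\epsilon)$-approximation}, and a feasible $y$ of value at least $(1-\epsilon)\opt$ is called a \emph{$(1-\epsilon)$-approximation}.

Fast approximate solvers for these LPs come from two traditions.
Lagrangian relaxation~\cite{PST,LN,Young} leads to nearly linear running times that are \emph{width-independent}, meaning that they do not depend on the magnitudes of the entries of $A$. These bounds grow at least like $1/\epsilon^2$.
General first-order methods~\cite{Nesterov,Nemirovski} achieve $1/\epsilon$, but they depend on the width.
Allen-Zhu and Orecchia~\cite{AO-par,AO} combined the two advantages, obtaining time $\tilde O(N/\epsilon)$ for packing and $\tilde O(N/\epsilon^{1.5})$ for covering, where $\tilde O$ suppresses factors polylogarithmic in $N/\epsilon$.

Wang, Rao and Mahoney closed the gap between the two problems.
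Their main theorem~\cite[Theorem~4.7]{WRM} gives, with probability at least $9/10$, a $(1+O(\epsilon))$-approximation to~\eqref{eq:cov} in expected time $\tilde O(N/\epsilon)$. The explicit bound is $O(N\log^2(N/\epsilon)\log(1/\epsilon)/\epsilon)$.
A second proof follows from the work of Diakonikolas and Kornowski~\cite{DK}, who solve both LPs deterministically with $O(\log n\log(mn/\epsilon)/\epsilon)$ matrix-vector products and $\tilde O(N/\epsilon)$ total work. They also report concurrent work that treats packing alone.

This paper gives an elementary proof. We show in Theorem~\ref{thm:main} that both LPs can be approximated deterministically in time $O(N\log(2N)/\epsilon)$.\footnote{As in~\cite{AO,WRM}, time counts exact arithmetic operations, including comparisons and evaluations of $\exp$ and $\log$. All logarithms are natural.}
Two points locate the argument relative to earlier work.
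\begin{itemize}
\item
The new observation concerns the usual exponential weights on the constraints.
If these weights satisfy the packing constraints up to a constant factor, then the exponential penalty, as a function of the next increment of $x$, is smooth relative to entropy on the \emph{whole} positive orthant, with an absolute constant.
One greedy pass over the columns, which we call \emph{load reduction}, restores this condition without increasing the potential.
\item
The building blocks are known.
Our potential is a rescaled form of the smoothed objective in~\cite{AO-par,AO,WRM}, and the idea of handling large gradients by a separate descent step is due to Allen-Zhu and Orecchia.
Relative smoothness, and its verification for entropy by the log-sum inequality, come from~\cite{BDX,BBT}; see also~\cite{LFN}. Relative smoothness is also used in the inner solver of~\cite{DK}.
Greedy passes over the variables or constraints are familiar from multiplicative weights solvers~\cite{Young,BKS}.
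With the greedy pass removed, our iteration is an entropic form of the primal-dual method of Chambolle and Pock~\cite{CP}.
No result of these papers is used in the proof.
\end{itemize}

Section~\ref{sxn:high-level} explains informally which difficulties of the earlier proofs disappear, and why.
Section~\ref{sxn:load} presents load reduction, and Section~\ref{sxn:solver} presents the solver and its analysis.

\section{High-level View of the Obstacles}
\label{sxn:high-level}

The exponential penalty for a covering LP has no width-independent Euclidean smoothness bound.
The proof in~\cite{WRM}, following~\cite{AO}, works with a substitute that holds only locally and along one coordinate at a time.
It therefore samples coordinates, truncates gradients, and pays for the truncation through a case analysis that couples gradient and mirror steps.
The coupling needs an optimal solution inside a small box, which is arranged by splitting every column into several scales.
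The proof also removes extreme entries of $A$, takes its starting point from another LP solver, and stores the iterates implicitly so that each step is cheap.

The proof in~\cite{DK} passes to a game with payoff $y^\top\log(Ax)$ and applies a variant of mirror-prox.
Its regularizer is defined by a minimization over couplings.
One must then bound the range of this regularizer, verify a relative Lipschitz condition, solve each proximal step by an inner iteration, and convert regret into multiplicative error.
In return, that algorithm is parallel, whereas ours, like that of~\cite{WRM}, is sequential.

We build an unnormalized solution $x$ whose target coverage grows by one in each iteration.
If constraint $j$ has weight $p_j$ and we add an increment $z\ge0$ to $x$, the weight becomes $p_je^{1-(Az)_j}$.
The second derivative of $e^{1-t}$ is at most $1/t$, which is the second derivative of $t\log t$.
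This holds for every $t>0$, so large entries of $A$ need no special treatment.
After summing over the constraints, the curvature of the penalty is bounded by that of $\sum_i(A^\top p)_i\,z_i\log z_i$.

Thus, as long as $A^\top p$ is bounded by a constant, we can update $z$ by an entropic mirror step with constant step size, and no error accumulates from one iteration to the next.
The only loss is a one-time overhead worth $O(\log(2N))$ iterations, which is an $\epsilon$ fraction of the total after $O(\log(2N)/\epsilon)$ iterations.
It remains to keep $A^\top p$ bounded.
This turns out to be free: when $(A^\top p)_i>1$, raising $x_i$ saves more in penalty than it adds in cost.

\section{Load Reduction for General Covering Problems}
\label{sxn:load}

Throughout, $i\in[n]$ indexes columns and $j\in[m]$ indexes rows.
For an integer $k\ge0$ and $x\in\R^n_{\ge0}$, define the \emph{weights} and the \emph{potential}
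\[
p^{(k)}_j(x)=\frac1{mn}\,e^{\,k-(Ax)_j},
\qquad
F_k(x)=\vone^\top x+\vone^\top p^{(k)}(x).
\]
The \emph{load} of column $i$ is $(A^\top p^{(k)}(x))_i$, so that $\nabla_iF_k(x)$ equals one minus the load.
Increasing a coordinate of $x$ never increases any load.

Fix $L=16$. The procedure $\sweep_k(x)$ visits the columns $i=1,\dots,n$ in turn and returns the final $x$.
Let $p=p^{(k)}(x)$ be the current weights when column $i$ is visited.
If the load of column $i$ is at most $L$, the procedure does nothing.
Otherwise, it finds the smallest entry $\theta$ of that column such that
\begin{equation}\label{eq:theta}
\sum_{j:\,A_{ji}\le\theta}A_{ji}p_j\ \ge\ \frac L2,
\end{equation}
and it increases $x_i$ by $2/\theta$. Such an entry exists because the load exceeds $L$, and it is necessarily positive.

\begin{lemma}\label{lemma:sweep}
If $A^\top p^{(k)}(x)\le eL\vone$, then $x'=\sweep_k(x)$ satisfies
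\[
A^\top p^{(k)}(x')\le L\vone
\qquad\text{and}\qquad
F_k(x')\le F_k(x).
\]
If the non-zero entries of each column are given in sorted order, the sweep takes $O(N)$ time.
\end{lemma}
\begin{proof}
Consider a visit that increases $x_i$, and let $\phi(s)=\sum_jA_{ji}p_je^{-A_{ji}s}$ be the load of column $i$ after an increase by $s$.
Loads never go up during the sweep, so $\phi(0)\le eL$.
By minimality of $\theta$, the rows with $A_{ji}<\theta$ contribute less than $L/2$ to $\phi(0)$.
At $s=2/\theta$, every other contribution has been multiplied by at most $e^{-2}$. Hence
\[
\phi(2/\theta)\le L/2+e^{-2}\cdot eL<L.
\]
So every column has load at most $L$ from its visit onward.

For $0\le s\le2/\theta$, the rows in~\eqref{eq:theta} alone give $\phi(s)\ge e^{-2}L/2=8/e^2>1$.
The derivative of $F_k$ along the move is therefore $1-\phi(s)<0$.

Finally, the weights are computed once at the start in $O(N)$ time.
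A visit computes the load, finds $\theta$, and updates the affected weights, each by one scan of the column.
\end{proof}

\section{A Deterministic Solver for Covering and Packing LPs}
\label{sxn:solver}

We prove the smoothness inequality in Section~\ref{sxn:prelim} and state the algorithm and the main theorem in Section~\ref{sxn:alg}.
Section~\ref{sxn:mirror} analyzes one iteration, and Section~\ref{sxn:sum} sums over the iterations.

\subsection{Preliminaries and Smoothness of the Penalty}
\label{sxn:prelim}

Multiplying $A$ by a positive scalar preserves approximation ratios, so we assume $\min_j\max_iA_{ji}=1$.
Then some row has no entry above $1$, which forces $\opt\ge1$.
Also, every row has an entry of at least $1$ and can be covered at unit cost, so $\opt\le m$.
Feasible $x$ and $y$ satisfy $\vone^\top y\le y^\top Ax\le\vone^\top x$. For all such $x$ and $y$ we therefore have
\begin{equation}\label{eq:range}
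\vone^\top x\ge\opt\ge1
\qquad\text{and}\qquad
\vone^\top y\le\opt\le m.
\end{equation}

For $a,b>0$, let $D(b,a)=b\log(b/a)-b+a\ge0$ be the Bregman divergence of $t\log t$.

\begin{lemma}\label{lemma:smooth}
For all $z,z'\in\R^n_{>0}$ and every row $j$,
\[
e^{1-(Az')_j}\ \le\ 1+e^{1-(Az)_j}\bigl(1-(Az')_j\bigr)+\sum_iA_{ji}D(z'_i,z_i).
\]
\end{lemma}
\begin{proof}
Put $a=(Az)_j>0$ and $b=(Az')_j>0$, and recall that $te^{1-t}\le1$ for all $t>0$. We have
\[
e^{1-b}\ \le\ ae^{1-a}+e^{1-a}(1-b)+D(b,a).
\]
Indeed, as functions of $b>0$, the two sides have the same value and derivative at $b=a$, and their second derivatives satisfy $e^{1-b}\le1/b$.
The first term on the right is at most $1$.
For the last term, apply Jensen's inequality to $t\log t$ at the points $z'_i/z_i$ with weights $A_{ji}z_i/a$.
This gives $b\log(b/a)\le\sum_iA_{ji}z'_i\log(z'_i/z_i)$, which is the same as $D(b,a)\le\sum_iA_{ji}D(z'_i,z_i)$.
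\end{proof}

\subsection{The Algorithm}
\label{sxn:alg}

Each iteration of Algorithm~\ref{alg:main} computes the weights $q_k$ that would result from repeating the previous increment.
It uses them to correct the increment, adds the corrected increment to $x$, and sweeps.

\begin{algorithm}[ht]
\caption{Covering and packing by mirror steps and load reduction}\label{alg:main}
\textbf{Input}: $A\in\R^{m\times n}_{\ge0}$ with $\min_j\max_iA_{ji}=1$, and $\epsilon\in(0,1]$
\begin{algorithmic}[1]
\State $L\gets16$,\quad $\ell\gets\log(Lmn)$,\quad $T\gets\lceil32\ell/\epsilon\rceil$,\quad $x_0,z_0\gets\vone/n$
\State Sort the non-zero entries of each column.
\For{$k=1$ to $T$}
\State $q_k\gets p^{(k)}(x_{k-1}+z_{k-1})$
\State $z_{k,i}\gets z_{k-1,i}\exp\bigl(((A^\top q_k)_i-1)/L\bigr)$ for all $i$ \Comment{mirror step}
\State $x_k\gets\sweep_k(x_{k-1}+z_k)$ \Comment{load reduction}
\EndFor
\State $y\gets q_1+\dots+q_T$
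\State \Return $\bar x=x_T/\min_j(Ax_T)_j$ and $\bar y=y/\max_i(A^\top y)_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} runs in time $O(N\log(2N)/\epsilon)$ and returns feasible solutions $\bar x$ of~\eqref{eq:cov} and $\bar y$ of~\eqref{eq:pack} such that
\[
\vone^\top\bar x\le(1+\epsilon)\,\vone^\top\bar y.
\]
In particular, $\bar x$ is a $(1+\epsilon)$-approximation for covering and $\bar y$ is a $(1-\epsilon)$-approximation for packing.
\end{theorem}

This contains the main theorem of~\cite{WRM}, with no failure probability and fewer logarithmic factors.\footnote{Theorem~4.6 of~\cite{WRM} expresses the guarantee of their algorithm as a bound of $(1+6\epsilon)\opt$ on the expected value of $f_\mu(x)=\vone^\top x+\mu\sum_je^{(1-(Ax)_j)/\mu}$, where $\mu=\epsilon/(4\log(mn/\epsilon))$. Our algorithm attains this bound too. For $\epsilon\le1/2$, feasibility of $\bar x$ gives $f_\mu((1+\epsilon/2)\bar x)\le(1+\epsilon/2)(1+\epsilon)\opt+\mu m(\epsilon/(mn))^2\le(1+3\epsilon)\opt$.}
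We first check that Lemma~\ref{lemma:sweep} applies in every iteration.

\begin{lemma}\label{lemma:loads}
We have $A^\top p^{(k)}(x_k)\le L\vone$ for $0\le k\le T$, and $F_k(x_k)\le F_k(x_{k-1}+z_k)$ for $1\le k\le T$.
\end{lemma}
\begin{proof}
Since $(Ax_0)_j\ge A_{ji}/n$, the initial load of column $i$ is at most $\frac1m\sum_j(A_{ji}/n)e^{-A_{ji}/n}\le1$.
For $k\ge1$, we have $p^{(k)}(x_{k-1}+z_k)\le e\,p^{(k-1)}(x_{k-1})$ because $z_k>0$.
By induction, the loads before the $k$-th sweep are at most $eL$, and Lemma~\ref{lemma:sweep} gives both claims.
\end{proof}

\subsection{The Mirror Step}
\label{sxn:mirror}

The next lemma charges the growth of the potential to the growth of the packing solution.

\begin{lemma}\label{lemma:step}
For $1\le k\le T$,
\[
F_k(x_k)+L\vone^\top z_k\ \le\ F_{k-1}(x_{k-1})+L\vone^\top z_{k-1}+\vone^\top q_k.
\]
\end{lemma}
\begin{proof}
Write $z=z_{k-1}$, $z'=z_k$, $q=q_k$, $p=p^{(k-1)}(x_{k-1})$ and $p'=p^{(k)}(x_{k-1}+z')$.
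Then $q_j=p_je^{1-(Az)_j}$ and $p'_j=p_je^{1-(Az')_j}$.
Multiply the inequality of Lemma~\ref{lemma:smooth} by $p_j$ and sum over $j$.
Since $D\ge0$, and $A^\top p\le L\vone$ by Lemma~\ref{lemma:loads}, we get
\[
\vone^\top p'\ \le\ \vone^\top p+\vone^\top q-q^\top Az'+L\sum_iD(z'_i,z_i).
\]
The mirror step sets $L\log(z'_i/z_i)=(A^\top q)_i-1$, so
\[
L\sum_iD(z'_i,z_i)=q^\top Az'-\vone^\top z'-L\vone^\top z'+L\vone^\top z.
\]
The terms $q^\top Az'$ cancel, leaving
\[
\vone^\top z'+\vone^\top p'+L\vone^\top z'\ \le\ \vone^\top p+L\vone^\top z+\vone^\top q.
\]
Add $\vone^\top x_{k-1}$ to both sides, and use $F_k(x_k)\le F_k(x_{k-1}+z')$ from Lemma~\ref{lemma:loads}.
\end{proof}

\subsection{Bounding the Duality Gap}
\label{sxn:sum}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vectors $x_T$ and $y$ are positive, so $\bar x$ and $\bar y$ are well defined, and they are feasible by construction.
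Let $C=\vone^\top\bar x$ and $P=\vone^\top\bar y$. By~\eqref{eq:range}, $C\ge1$ and $P\le m$.

Sum Lemma~\ref{lemma:step} over $k$. Since $F_T(x_T)\ge\vone^\top x_T$, $F_0(x_0)\le2$ and $L\vone^\top z_0=16$, we obtain
\begin{equation}\label{eq:total}
\vone^\top x_T+L\vone^\top z_T\ \le\ 18+\vone^\top y.
\end{equation}

On the covering side, every row has an entry of at least $1$, so the load bound of Lemma~\ref{lemma:loads} forces $p^{(T)}_j(x_T)\le L$ for all $j$.
This says that $(Ax_T)_j\ge T-\ell$, and hence
\begin{equation}\label{eq:C}
\vone^\top x_T\ \ge\ C\,(T-\ell).
\end{equation}

On the packing side, composing the mirror steps gives $z_{T,i}=\frac1n\exp\bigl(((A^\top y)_i-T)/L\bigr)$. Using $\log t\le t$, we find
\[
(A^\top y)_i=T+L\log(mn)+L\log\frac{z_{T,i}}m\ \le\ T+L\ell+\frac Lm\,\vone^\top z_T.
\]
Since $\vone^\top y=P\max_i(A^\top y)_i$ and $P\le m$, it follows that
\begin{equation}\label{eq:P}
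\vone^\top y\ \le\ P\,(T+16\ell)+L\vone^\top z_T.
\end{equation}

Substitute~\eqref{eq:C} and~\eqref{eq:P} into~\eqref{eq:total}. The terms in $z_T$ cancel, and $18\le7\ell C$ because $\ell\ge\log16$ and $C\ge1$.
Thus $C(T-8\ell)\le P(T+16\ell)$. Our choice of $T$ gives $T-8\ell\ge24\ell/\epsilon$, so
\[
\frac CP\ \le\ 1+\frac{24\ell}{T-8\ell}\ \le\ 1+\epsilon.
\]
Together with $P\le\opt\le C$, this proves both approximation guarantees.

Sorting takes $O(N\log(2N))$ time. Each of the $T=O(\log(2N)/\epsilon)$ iterations consists of two matrix-vector products, $O(m+n)$ scalar operations and one sweep, and so takes $O(N)$ time.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AO-par}
Z.~Allen-Zhu and L.~Orecchia.
Using optimization to solve positive LPs faster in parallel.
arXiv:1407.1925. Conference version in \emph{SODA}, 2015.

\bibitem{AO}
Z.~Allen-Zhu and L.~Orecchia.
Nearly linear-time packing and covering LP solvers.
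\emph{Mathematical Programming}, 175:307--353, 2019. arXiv:1411.1124. Conference version in \emph{STOC}, 2015.

\bibitem{BBT}
H.~H. Bauschke, J.~Bolte, and M.~Teboulle.
A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications.
\emph{Mathematics of Operations Research}, 42(2):330--348, 2017.

\bibitem{BKS}
S.~Bhattacharya, P.~Kiss, and T.~Saranurak.
Dynamic algorithms for packing-covering LPs via multiplicative weight updates.
In \emph{SODA}, 2023. arXiv:2207.07519.

\bibitem{BDX}
B.~Birnbaum, N.~R. Devanur, and L.~Xiao.
Distributed algorithms via gradient descent for Fisher markets.
In \emph{ACM Conference on Electronic Commerce}, 2011.

\bibitem{CP}
A.~Chambolle and T.~Pock.
On the ergodic convergence rates of a first-order primal-dual algorithm.
\emph{Mathematical Programming}, 159:253--287, 2016.

\bibitem{DK}
J.~Diakonikolas and G.~Kornowski.
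Nearly-tight oracle complexity of packing and covering linear programs.
arXiv:2611.30805, 2026.

\bibitem{LFN}
H.~Lu, R.~M. Freund, and Yu.~Nesterov.
Relatively smooth convex optimization by first-order methods, and applications.
\emph{SIAM Journal on Optimization}, 28(1):333--354, 2018.

\bibitem{LN}
M.~Luby and N.~Nisan.
A parallel approximation algorithm for positive linear programming.
In \emph{STOC}, pages 448--457, 1993.

\bibitem{Nemirovski}
A.~Nemirovski.
Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems.
\emph{SIAM Journal on Optimization}, 15(1):229--251, 2004.

\bibitem{Nesterov}
Yu.~Nesterov.
Smooth minimization of non-smooth functions.
\emph{Mathematical Programming}, 103:127--152, 2005.

\bibitem{PST}
S.~A. Plotkin, D.~B. Shmoys, and \'E.~Tardos.
Fast approximation algorithms for fractional packing and covering problems.
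\emph{Mathematics of Operations Research}, 20(2):257--301, 1995.

\bibitem{WRM}
D.~Wang, S.~Rao, and M.~W. Mahoney.
Unified acceleration method for packing and covering problems via diameter reduction.
arXiv:1508.02439, 2015. Conference version in \emph{ICALP}, 2016. Theorem numbers refer to the arXiv version.

\bibitem{Young}
N.~E. Young.
Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs.
arXiv:1407.3015, 2014.

\end{thebibliography}
\end{document}
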